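# Solving ReduNet: What a Wide White-box Network Computes on Unseen Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReduNet is a deep network constructed layer by layer from the gradient of the coding rate reduction. It is designed to map class manifolds to orthogonal subspaces. Existing guarantees concern the objective and the labelled training features, whereas the network must guess the class of its input at every layer with a softmax gate. We analyze the gated network itself, for balanced classes, at large finite width and uniformly in depth. Its training features converge to a global maximizer of the rate reduction. Every unseen input that is not nearly tied between two classes converges to one of $k$ exactly orthogonal subspaces. The whole trajectory has a closed form, up to an error that vanishes with the width. The limiting subspace belongs to the class whose span is nearest at the input layer, so depth builds the representation without changing the decision. After a random convolutional lifting of polynomial width, the network maps every point of $k$ separated manifolds to within $\delta$ of orthogonal invariant subspaces. Width and sample size do not depend on $\delta$, and annealing the coding precision makes the depth logarithmic. We complement these results with lower bounds on sampling resolution, depth and network size.

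> "*The purpose of computing is insight, not numbers.*" — Richard Hamming

## 1 Introduction and Overview

### 1.1 Background and Motivation

Chan et al. (2022) propose that a deep network should produce a *linear discriminative representation* (LDR), in which the classes occupy orthogonal subspaces and do not collapse. They measure progress by the coding rate reduction and derive ReduNet by turning each gradient step into a layer. In their closing discussion they ask for a characterization of the width and depth needed to guarantee performance on multiple manifolds.

**The network is not gradient ascent.** The gradient at a feature depends on its label. ReduNet replaces the label with a softmax estimate, both during construction and during evaluation. Since each layer pulls a feature toward its estimated class, one wrong estimate can reinforce itself. Moreover, an unseen input does not appear in the objective at all. Results about the objective therefore leave two questions open:

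1. *Function of the network:* What does ReduNet compute on an unseen input?
2. *Resources of the network:* Which width, depth and sample size give an LDR of entire nonlinear classes?

### 1.2 Related Work

**Optimization of rate reduction.** Yu et al. (2020) characterize global maximizers under rank constraints. Wang et al. (2024) show that a regularized objective has a benign landscape, and Wang et al. (2026) prove local linear convergence for it. Huang et al. (2026) prove finite termination of a modified update on the sphere. Wu et al. (2021) exploit the fact that the labelled update acts linearly on each class. These works study the labelled iteration. *We treat the gated network, with a rate valid from the first layer, on inputs outside the training set.*

**The multiple manifold problem.** Buchanan et al. (2021) and Wang et al. (2021) prove that wide networks trained by gradient descent classify two curves, using the neural tangent kernel (Jacot et al., 2018). Random layers alone can make separated sets or subspaces linearly separable (Dirksen et al., 2022; Xu et al., 2025). *We obtain exact orthogonality of whole classes in the limit of depth, at fixed width and without back propagation.*

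**Kernel methods.** The decision rule that emerges is the classical kernel nearest-subspace classifier (Tsuda, 1999). Our analysis of the lifting uses arc-cosine kernels (Cho and Saul, 2009) and the Hadamard-power argument for smallest eigenvalues (see Oymak and Soltanolkotabi, 2020).

### 1.3 Two Time Scales in a Wide ReduNet

The analysis separates a fast motion from a slow one. In the first few layers the class spans hardly move, while an input travels almost straight toward the nearest span. This motion preserves its margin, so the gates keep their decision. Afterwards the input is carried along with that span, while the training features slowly become orthonormal. Section 2 makes this precise, and Section 3 applies it to manifolds. Proofs are in the appendices.

## 2 ReduNet on Unseen Inputs

### 2.1 The Network

Let $Z=[Z^1,\dots,Z^k]\in\mathbb R^{n\times m}$ have unit columns, with $m/k$ in each of $k\ge2$ classes. Write $^*$ for the transpose and $\mathcal P(v)=v/\|v\|$. For a precision $\epsilon$, put $\alpha=n/(m\epsilon^2)$. The rate reduction is
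$$\Delta R(Z)=\tfrac12\log\det(I+\alpha ZZ^*)-\tfrac1{2k}\sum_j\log\det(I+k\alpha Z^jZ^{j*}).$$
Set
$$T=(I+\alpha ZZ^*)^{-1},\qquad T^j=(I+k\alpha Z^jZ^{j*})^{-1}.$$
The expansion and compression operators of Chan et al. are $\alpha T$ and $k\alpha T^j$. With step size $\eta$ and $h=\eta\alpha$, a layer of their Algorithms 1 and 2 is
$$z\mapsto\mathcal P\Big(z+h\Big(T-\sum_j\pi^j(z)T^j\Big)z\Big),\qquad \pi^j(z)=\frac{e^{-\lambda k\alpha\|T^jz\|}}{\sum_ie^{-\lambda k\alpha\|T^iz\|}}.\tag{1}$$
Layer $\ell$ is built from $Z_\ell$ and is applied to its columns to give $Z_{\ell+1}$. Let $f_\ell$ be the composition of the first $\ell$ layers. Write $K_\ell=Z_\ell^*Z_\ell$ and $U^j_\ell=\operatorname{span}Z_\ell^j$.

We allow $\alpha,\eta,\lambda$ to vary with the layer, keeping $h\in(0,1]$ fixed. Suppose $K_0\succeq\kappa I$ with $\kappa\in(0,\frac12]$, and fix $\rho\in(0,1]$. Define
$$t_\ell=\sum_{i<\ell}\eta_i,\quad\kappa_\ell=\min\{\kappa+t_\ell/4,\ \tfrac12\},\quad N=m\alpha_0,\quad\ell_1=\lceil20h^{-1}\log N\rceil .$$
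Let $A$ be a sufficiently large absolute constant. The parameters are *admissible* if $\alpha_\ell=\alpha_0$ for $\ell\le\ell_1$ and, for all $\ell$,
$$\alpha_0\ge\frac{A\log N}{\kappa\rho},\qquad\frac A{\kappa_\ell}\le\alpha_\ell\le\alpha_0,\qquad\lambda_\ell\alpha_\ell\ge\frac{Am\log N}{\kappa\rho^2}.\tag{2}$$
The original network has constant parameters. For any fixed $\epsilon$ and $\lambda\ge1$, with $\eta\le1/\alpha$, it is admissible once the width $n$ is large enough.

### 2.2 Convergence to Orthogonal Subspaces

A unit vector $z$ has *margin $\rho$ for class $j$* if
$$\operatorname{dist}(z,U_0^i)\ge\operatorname{dist}(z,U_0^j)+\rho\quad\text{for all }i\ne j.$$
It need not be close to any training point or class span.

**Theorem 1 (Convergence of the gated network).** *For admissible parameters:*

1. *$Z_\ell$ converges to a matrix $Z_\infty$ with orthonormal columns, and $\|Z_\ell-Z_\infty\|=O(me^{-0.9t_\ell})$. For each $\alpha_\ell$, this limit globally maximizes $\Delta R$ among matrices with unit columns. In particular, the subspaces $\mathcal S^j=\operatorname{span}Z_\infty^j$ are mutually orthogonal.*
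2. *Let $z$ have margin $\rho$ for class $j$. At every depth $\ell$, the class span nearest to $f_\ell(z)$ is $U_\ell^j$. Moreover, there is $f_\infty(z)\in\mathcal S^j$ with*
$$\|f_\ell(z)-f_\infty(z)\|\le N^{10}e^{-0.4t_\ell}\quad\text{for all }\ell .$$

Condition (2) allows $\rho\to0$ as the width grows. Outside a vanishing set of near ties, the nearest-span decision is therefore the same at all depths.

### 2.3 A Closed Form at Every Depth

Split a Gram matrix as $K=K_{\rm in}+K_{\rm out}$, where $K_{\rm in}$ keeps the within-class diagonal blocks. Put $\beta=1-1/k$ and $s=e^{2\beta t}-1$. Using the blocks of $K_0$, define
$$W(t)=\frac{(I+sK_{0,\rm in}^{-1})^{-1/(2k-2)}}{\sqrt{1+s}},\qquad\bar K(t)=\frac{K_{0,\rm in}+sI}{1+s}+W(t)K_{0,\rm out}W(t).$$

**Theorem 2 (Solution of the wide network).** *For constant admissible parameters,*
$$\sup_\ell\|K_\ell-\bar K(\eta\ell)\|=O\Big(\frac{m^2}{\alpha\kappa^3}\Big).$$
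*Let $z$ have margin $\rho$ for class $j$. Let $c_0=(Z_0^j)^\dagger z$ be its least-squares coefficients in that class, and let $z_\perp$ be its component orthogonal to $\operatorname{span}Z_0$. Then, uniformly for $\ell\ge\ell_1$,*
$$f_\ell(z)=\mathcal P\big(Z_\ell^jc_0+e^{-\beta\eta\ell}z_\perp\big)+O\Big(\frac{m\log N}{\alpha\kappa^2\rho}\Big).$$

**Remark 3 (Interpretation).** Up to the stated error, $f_\infty(z)=Z^j_\infty c_0/\|c_0\|$. The network selects the nearest class, regresses the input on the samples of that class, and writes the coefficients in an orthonormal basis. Thus classes do not collapse. The linear map $Z_0Z_\infty^*$ sends this vector back to a positive multiple of the projection of $z$ onto $U_0^j$.

### 2.4 Logarithmic Depth from Annealing the Precision

With constant parameters, Theorem 1 gives accuracy $\delta$ after $O(\eta^{-1}\log(N/\delta))$ layers, and $\eta^{-1}\ge\alpha$ is large. But high precision is needed only at the start.

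Define the *annealed schedule* by taking $h=1$, keeping $\lambda_\ell\alpha_\ell$ constant, and setting $\alpha_\ell=A/\kappa_\ell$ for $\ell>\ell_1$. It is admissible whenever its initial values are. After layer $\ell_1$, the number $\kappa_\ell$ grows by the factor $1+1/(4A)$ per layer until it reaches $\frac12$. From then on $\eta_\ell=1/(2A)$. Hence **$O(\log(N/\delta))$ layers suffice.**

## 3 Invariant Representations of Multiple Manifolds

### 3.1 Sufficient Width, Depth and Samples

Let $\mathbb G$ be a finite group of orthogonal $D\times D$ matrices, such as the cyclic shifts or the trivial group. Let $\mathcal M^1,\dots,\mathcal M^k\subset\mathbb S^{D-1}$ be $\mathbb G$-invariant sets at mutual distance at least $\Delta\in(0,1]$. No smoothness is assumed.

The training sets $X^j\subset\mathcal M^j$ are $\mathbb G$-invariant and have $m/k$ points each. Every point of $\mathcal M^j$ lies within $r$ of $X^j$. Distinct training points are at least $q$ apart, where $0<q\le\Delta$.

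Draw independent standard Gaussian filters $v_1,\dots,v_C\in\mathbb R^{D+1}$, whose last entries act as biases. Lift the data to dimension $n=C|\mathbb G|$ by
$$\Phi(x)=\mathcal P\Big(\big[\sigma(\langle v_i,(gx,1)\rangle)\big]_{i\le C,\ g\in\mathbb G}\Big).$$
Here $\sigma$ is either the step function ($b=0$) or the ReLU ($b=1$). For a sufficiently small absolute constant $a$, put
$$\omega=\log(2m/q),\qquad\kappa=a(q/\sqrt\omega)^{2b+1},\qquad\rho^2=a(\Delta/\sqrt\omega)^{2b+1}.$$

**Theorem 4 (An LDR of entire classes).** *There is an absolute constant $A'$ with the following property. Let the initial parameters satisfy $\epsilon\le1$, $\lambda\ge1$ and $\eta\le m\epsilon^2/n$. Let $\zeta\in(0,1)$, and suppose*
$$r^{b+1}\le\rho^2,\qquad C\ge A'\Big(\frac m{\kappa\rho^2}\Big)^2\Big(D\omega+\log\frac1\zeta\Big).$$
*Construct the ReduNet from the lifted training set. With probability at least $1-\zeta$, there are mutually orthogonal $\mathbb G$-invariant subspaces $\mathcal S^j$ of dimension $m/k$ such that, for every $\delta\in(0,1)$,*
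$$\operatorname{dist}\big(f_L(\Phi(x)),\mathcal S^j\big)\le\delta\qquad\text{for all }j\text{ and all }x\in\mathcal M^j .$$
*With constant parameters this holds for $L\ge25\eta^{-1}\log\frac n{\epsilon^2\delta}$. With the annealed schedule it holds for $L\ge A'\log\frac n{\epsilon^2\delta}$. In both cases the network is equivariant, and its operators are multi-channel group convolutions.*

For example, let $\mathbb G$ be trivial, and suppose each class distribution gives balls of radius $s\le1$ centered on $\mathcal M^j$ a mass comparable to $s^d$, with $d\ge1$. A union bound shows that, with high probability, $\tilde O(r^{-d})$ independent samples per class are $r$-dense and have $1/q$ polynomial in $m$. So $m=\tilde O(k\Delta^{-d})$ suffices for the step function, and $m=\tilde O(k\Delta^{-3d/2})$ for the ReLU. The width is polynomial in $m$ and linear in $D$.

### 3.2 Necessary Resources

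For $b=0$, Theorem 4 asks for resolution $r\le a\Delta/\sqrt\omega$. No method can succeed for all instances with $r=\Delta$. Indeed, among three points spaced $\Delta$ apart on a great circle, the middle one could belong to the class of either end. Depth and size also have lower bounds.

**Proposition 5.** *Consider layers (1) with any $h\le1$ and any $\lambda_\ell$.*

1. *With $V=\operatorname{span}Z_0$, we have $\operatorname{dist}(f_L(z),V)\ge2^{-L}\operatorname{dist}(z,V)$.*
2. *Let a $\Delta$-separated set of $m_0$ points consist of $J$ orbits of equal size. Let $\Phi$ be any map from it to $\mathbb S^{n-1}$, and let $\alpha_\ell\le\bar\alpha$ with $\bar\alpha\ge1$. Suppose*
$$J\ge An^2(L+1)\log(2m_0\bar\alpha).$$
*Then the set contains two disjoint invariant classes of equal size for which the training outputs at depth $L$ do not lie within $\frac12$ of two orthogonal subspaces.*

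Since $\mathcal S^j\subset V$, part 1 shows that depth of order $\log(1/\delta)$ is needed for any input outside $V$. Part 2 shows that, in the worst case, the network size must be polynomial in the packing number, whatever lifting is used.

This also gives a worst-case price for sparsity. For prime $D$ and $2\le s<D$, the normalized binary signals with $s$ ones form $\binom Ds/D$ shift orbits. For balanced shift-invariant classes of these signals, network size polynomial in $\binom Ds$ suffices. Conversely, $n^2L$ must be at least of order $\binom Ds/D$, up to the logarithmic factor above.

## 4 Conclusions and Discussions

**Width versus depth.** Chan et al. describe width as a statistical resource and depth as a computational one. In the wide regime this division is exact. The samples and the lifting determine the decision, and depth alone drives the distance to an LDR to zero. Theorem 1 holds for arbitrary balanced labels, so it also shows that a wide ReduNet fits corrupted labels and does not repair them.

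**What remains open.** We require balanced classes, $\eta\alpha\le1$, and linearly independent training features, so $n\ge m$. The limiting subspaces have dimension $m/k$, which can far exceed the intrinsic dimension. The exponents in the width are not optimized. Our results do not cover narrow networks with $n<m$, where depth might improve the decision.

## Appendix A. Properties of a Single Layer

**Notation.** $O(x)$ denotes a scalar, vector or matrix whose operator norm is at most an absolute constant times $x$. In Appendices A and B these constants do not depend on $A$, which is chosen last. Put $\gamma=1/k$, so that $\beta=1-\gamma\ge\frac12$. By (2), $N\ge Am/(\kappa\rho)$.

In this appendix we drop the layer index and mark the next layer by $+$. We assume
$$K\succeq\mu I,\qquad\kappa\le\mu\le\tfrac12,\qquad\theta:=1/(\alpha\mu)\le1/A .$$
Then $\eta\le\eta/\mu=h\theta\le\theta$ and $\theta\ge1/\alpha\ge1/N$. Let $V=\operatorname{span}Z$, and let $P^j$ project onto $U^j$.

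### A.1 The Gates

The matrices $T$ and $T^j$ are positive definite contractions that preserve $V$ and equal the identity on $V^\perp$. The matrix applied in (1) is thus positive definite, and the normalization is well defined.

Write $p\in V$ as $p=Z^jc+w$ with $w\perp U^j$. The singular value decomposition gives
$$\|Tp\|\le\theta\|p\|,\qquad T^jw=w,\qquad\|T^jZ^jc\|\le\theta\sqrt\mu\|c\|\le\theta\|p\|,\tag{3}$$
$$\|T^ip\|\ge\operatorname{dist}(p,U^i)\ge\sqrt\mu\|c\|-\|w\|\qquad(i\ne j).\tag{4}$$

**Lemma 6.** *Let $z=\mathcal P(p+z_\perp)$ with $p\in V$ and $z_\perp\perp V$. Suppose*
$$\|T^ip\|-\|T^jp\|\ge\tfrac\rho{12}\sqrt{\kappa/m}\,\|p+z_\perp\|\quad\text{for all }i\ne j .$$
*Then $1-\pi^j(z)\le N^{-20}$. This applies to every training feature of class $j$.*

*Proof.* The contribution of $z_\perp$ cancels in $\|T^iz\|^2-\|T^jz\|^2$, so this difference is at least $\rho^2\kappa/(144m)$. Both norms are at most one, so $\|T^iz\|-\|T^jz\|\ge\rho^2\kappa/(288m)$. By (2), $1-\pi^j(z)\le kN^{-A/144}\le N^{-20}$. For a training feature, (3) and (4) give a gap of at least $(1-\theta)\sqrt\mu$. ∎

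### A.2 The Training Features

Let $Y$ be the output of the layer on $Z$ before normalization. Then $Z^+=Y\Lambda^{-1}$, where $\Lambda$ is the diagonal matrix of column norms. Define
$$F=(K+I/\alpha)^{-1},\qquad B=\gamma(K_{\rm in}+\gamma I/\alpha)^{-1},\qquad u=\|K_{\rm in}-I\|+\|K_{\rm out}\| .$$

**Lemma 7.** *The following hold.*

1. *$\Lambda=(1+\eta\beta)I+O(\eta\theta)$, and*
$$K^+-I=\Lambda^{-1}\big[K_{\rm in}-I+(I-\eta B)K_{\rm out}(I-\eta B)\big]\Lambda^{-1}+O(\eta\theta).\tag{5}$$
2. *$K^+\succeq(\mu+\eta/4)I$. In particular, $V^+=V$.*
3. *$u^+\le(1-0.9\eta)u$. For an absolute constant $u_*>0$, if $u\le u_*$ then $Z^+-Z=O(\eta u)$.*
4. *$\|P^{j+}-P^j\|=O(h\theta)$.*

*Proof.* We have $hTZ=\eta ZF$, and similarly within each class. Hence
$$Y=ZM+\Xi,\qquad M=I+\eta(F-B).$$
The column of $\Xi$ belonging to a feature $z$ of class $j$ is $h\sum_{i\ne j}\pi^i(z)(T^j-T^i)z$. By Lemma 6, $\|\Xi\|\le h\sqrt mN^{-20}$. Since $\|Z\|\le\sqrt m$, it follows that $Y^*Y=MKM+O(\eta\theta)$.

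*Part 1.* We have $\|F\|,\|B\|\le1/\mu$, $FK=I+O(\theta)$ and $BK_{\rm in}=\gamma I+O(\theta)$. Expanding $M=(I-\eta B)+\eta F$ gives
$$MKM=(I-\eta B)K(I-\eta B)+2\eta I+O(\eta\theta).$$
The matrix $B$ is block diagonal and commutes with $K_{\rm in}$. Therefore
$$Y^*Y=(1+2\eta\beta)I+(K_{\rm in}-I)+(I-\eta B)K_{\rm out}(I-\eta B)+O(\eta\theta).$$
The second and third terms have zero diagonal. This gives $\Lambda$, and then (5).

*Part 2.* Since $\|M-I\|\le\eta/\mu\le\theta$ and $B\preceq(\gamma/\mu)I$,
$$M^{-2}\preceq\big(1+(2\gamma+4\theta)\eta/\mu\big)I-2\eta F .$$
Put $y=(2\beta-6\theta)\eta/\mu$ and $\mu'=\mu(1+y)\le2\mu$. The function $x\mapsto x+2\eta\mu'/(x+1/\alpha)$ increases on $[\mu,\infty)$, and $1/(\mu+1/\alpha)\ge(1-\theta)/\mu$. Thus
$$K-\mu'M^{-2}\succeq\big(\mu-\mu'(1-y)\big)I\succeq0 ,$$
which means $MKM\succeq\mu'I$. After normalization, the smallest eigenvalue of $K^+$ is at least
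$$\frac{\mu+2\eta\beta-O(\eta\theta)}{1+2\eta\beta+O(\eta\theta)}\ge\mu+2\eta\beta(1-\mu)-O(\eta\theta)\ge\mu+\eta/4 .$$

*Part 3.* First let $u\le u_*$. Put $H=K-I$ and $G=-H+\gamma H_{\rm in}$. Expanding the inverses shows that $F-B$ is a bounded multiple of $I$ plus $G+O(u(u+\theta))$.

For a training feature $z$ of class $j$, we have $T^jz=z/(1+k\alpha)+O(u)$ and $T^iz=z+O(u)$ for $i\ne j$. So its column of $\Xi$ is an $O(\eta)$ multiple of $z$ plus $O(hN^{-20}u)$. After rescaling columns by factors $1+O(\eta)$, which does not affect $Z^+$, the matrix $Y$ becomes
$$Z(I+\eta G)+O(\eta u(u+\theta)).$$
Its Gram matrix is $I+H+2\eta G+O(\eta u(u+\theta))$, and both $H$ and $G$ have zero diagonal. Hence $Z^+-Z=O(\eta u)$ and
$$K^+-I=(1-2\eta\beta)H_{\rm in}+(1-2\eta)K_{\rm out}+O(\eta u(u+\theta)).$$
Taking block-diagonal parts does not increase the norm, so $u^+\le(1-0.9\eta)u$ if $u_*$ is small.

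If $u>u_*$, then (5) gives $u^+\le(1-0.95\eta)u+O(\eta\theta)$. This is enough for large $A$.

*Part 4.* For $v=Z^jc$, (3) and the bound on $\Xi$ give $\|Y^jc-v\|=O(h\theta)\|v\|$. The claim follows because $Y^jc\in U^{j+}$ and the two subspaces have equal dimension. ∎

### A.3 An Arbitrary Input

Write the current feature as $z=\mathcal P(p+z_\perp)$ with $p\in V$. The next feature is $\mathcal P(p^++z_\perp)$, with the same $z_\perp$ and
$$p^+=p+h\Big(T-\sum_i\pi^i(z)T^i\Big)p .$$
Decompose $p=Z^jc+w$ and $p^+=Z^{j+}c^++w^+$ as before. Let $\Lambda^j$ be the $j$th block of $\Lambda$.

**Lemma 8.** *If $1-\pi^j(z)\le N^{-20}$, then*
$$p^+=p-hw+O(h\theta\|p\|),\tag{6}$$
$$\|w^+\|\le(1-0.9h)\|w\|+O(hN^{-19}\|p\|),\tag{7}$$
$$c^+=\Lambda^jc+O\big(h\kappa^{-1/2}(\theta\|w\|+N^{-19}\|p\|)\big).\tag{8}$$

*Proof.* We have $p^+=p+h(T-T^j)p+O(hN^{-20}\|p\|)$, so (3) gives (6). Using $\|c\|\le\|p\|/\sqrt\kappa$ to bound $\Xi^jc$, we also obtain
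$$p^+=Z^{j+}\Lambda^jc+(1-h)w+hTw+O(hN^{-19}\|p\|).$$
Projecting onto $(U^{j+})^\perp$ gives (7). Applying $(Z^{j+})^\dagger$ gives (8), because $\|P^{j+}w\|=O(h\theta)\|w\|$ by Lemma 7. ∎

## Appendix B. Proof of Main Results

### B.1 Proof of Theorem 1

**Training features.** By induction, Lemma 7 applies at layer $\ell$ with $\mu=\kappa_\ell$. Since $u_0\le2m$, we get $u_\ell\le2me^{-0.9t_\ell}$. Also $t_\ell\to\infty$, since $\eta_\ell\ge h/\alpha_0$.

Once $u_\ell\le u_*$, the increments of $Z_\ell$ are $O(\eta_\ell u_\ell)=O(u_\ell-u_{\ell+1})$. So $Z_\ell$ converges, its limit has orthonormal columns, and $\|Z_\ell-Z_\infty\|=O(u_\ell)$. The last bound also holds when $u_\ell>u_*$, because $\|Z_\ell\|^2\le1+u_\ell$.

For optimality, let $\varphi(x)=\log(1+\alpha x)-\gamma\log(1+k\alpha x)$. Fischer's determinant inequality gives $2\Delta R(Z)\le\sum_i\varphi(x_i)$, where the $x_i$ are the $m$ eigenvalues of $K_{\rm in}$, which sum to $m$.

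The function $\varphi$ is convex up to $1/(\alpha\sqrt k)<1$ and concave afterwards. For $\alpha\ge16$ we have $\varphi(1)\ge1\ge\varphi'(1)$. So its tangent at $1$ lies above it at $0$ and on the concave part, and hence everywhere. Thus $2\Delta R\le m\varphi(1)$, with equality at $K=I$.

Now let $z=p_0+z_\perp$ have margin $\rho$ for class $j$. We follow $p_\ell=Z_\ell^jc_\ell+w_\ell$ through three stages.

**Stage 1: the input approaches its class span.** Put
$$g_\ell=\min_{i\ne j}\operatorname{dist}(p_\ell,U^i_\ell)-\|w_\ell\| .$$
Since $x\mapsto(x^2+\|z_\perp\|^2)^{1/2}$ is increasing and 1-Lipschitz, $g_0\ge\rho$. We claim that $g_\ell\ge\rho/2$ and $\|p_\ell\|\le2$ for $\ell\le\ell_1$. In this range $\theta\le\theta_0:=1/(\alpha_0\kappa)$, and (2) gives $\ell_1h\theta_0\le21\rho/A$.

While the claim holds, (3) and (4) give $\|T^ip_\ell\|-\|T^jp_\ell\|\ge\rho/4$, so Lemmas 6 and 8 apply. Replacing $p$ by $p-hw$ does not increase its norm. It reduces the distance to $U^j$ by exactly $h\|w\|$, and the distance to any other subspace by at most $h\|w\|$. By (6) and part 4 of Lemma 7,
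$$g_{\ell+1}\ge g_\ell-O(h\theta_0),\qquad\|p_{\ell+1}\|\le\|p_\ell\|+O(h\theta_0).$$
Summing proves the claim. Also $\|Z_\ell^jc_\ell\|\ge\|p_\ell\|-\|w_\ell\|\ge g_\ell$. Together with (7), this gives
$$\|c_\ell\|\ge\frac\rho{2\sqrt m},\qquad\|w_\ell\|\le e^{-0.9h\ell}+O(N^{-19})\qquad(\ell\le\ell_1).\tag{9}$$

**Stage 2: the gate keeps its decision forever.** We claim that, for all $\ell\ge\ell_1$,
$$\|c_\ell\|\ge\frac\rho{2\sqrt m},\qquad\|w_\ell\|\le N^{-10}\|c_\ell\|.\tag{10}$$
This holds at $\ell_1$ by (9). If it holds at $\ell$, then $\|p_\ell\|\le2\sqrt m\|c_\ell\|$ and $\|p_\ell+z_\perp\|\le4\sqrt m\|c_\ell\|/\rho$. By (3) and (4),
$$\|T^ip_\ell\|-\|T^jp_\ell\|\ge\tfrac12\sqrt\kappa\|c_\ell\| ,$$
so Lemmas 6 and 8 apply again. The error in (8) is at most $hN^{-9}\|c_\ell\|\le\eta_\ell\theta\|c_\ell\|$. Thus
$$c_{\ell+1}=(1+\eta_\ell\beta)c_\ell+O(\eta_\ell\theta\|c_\ell\|).\tag{11}$$
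In particular $\|c_{\ell+1}\|\ge\|c_\ell\|$, and (7) completes the induction.

In both stages $g_\ell>0$, which proves the assertion about the nearest span. Writing $z_\ell=f_\ell(z)$, we also have $\|P_\ell^jz_\ell\|\ge\frac\rho4\sqrt{\kappa/m}\ge2/N$ for $\ell\ge\ell_1$.

**Stage 3: exact convergence.** Let $Q$ project onto $\mathcal S^j$. Consider the layers with $t_\ell\ge20\log N$. They come after $\ell_1$, because $t_{\ell_1}\le1$. For these layers $\|P^j_\ell-Q\|\le1/N$, so $\|Qz_\ell\|\ge1/N$.

In the matrix $I+h(T-\sum_i\pi^iT^i)$, replace $Z_\ell$ by $Z_\infty$ but keep the actual gate values. This changes the matrix by
$$O\big(hk\alpha_\ell\sqrt m\,\|Z_\ell-Z_\infty\|\big)\le\eta_\ell N^4e^{-0.9t_\ell}\le\delta_\ell\|Qz_\ell\|,\qquad\delta_\ell:=\eta_\ell e^{-t_\ell/2}/100 .$$
The new matrix is the identity on $V^\perp$. On $\mathcal S^i$ it is multiplication by
$$1+h\Big(\frac1{1+\alpha_\ell}-1+\pi^i\frac{k\alpha_\ell}{1+k\alpha_\ell}\Big).$$
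By Stage 2, this number lies in $[0,1]$ for $i\ne j$ and is at least $1+0.45\eta_\ell$ for $i=j$.

Let $y_\ell=\|(I-Q)z_\ell\|/\|Qz_\ell\|$ and $v_\ell=\mathcal P(Qz_\ell)$. Then
$$y_{\ell+1}\le e^{-0.4\eta_\ell}(y_\ell+\delta_\ell),\qquad\|v_{\ell+1}-v_\ell\|\le2\delta_\ell .$$
At the first such layer $y_\ell\le N$. Summation gives $y_\ell=O(N^9e^{-0.4t_\ell})$ and shows that $v_\ell$ converges in $\mathcal S^j$ with error $O(e^{-t_\ell/2})$. Since $\|z_\ell-v_\ell\|\le y_\ell$, the stated bound follows. For $t_\ell<20\log N$ that bound exceeds $2$ and is trivial. ∎

### B.2 Proof of Theorem 2

Put $\theta=1/(\alpha\kappa)$, which dominates the value of $\theta$ at every layer.

**The Gram matrix.** By (5) and $u_\ell\le2m$,
$$K_{\ell+1,\rm in}-I=e^{-2\beta\eta}(K_{\ell,\rm in}-I)+O(\eta\theta m).$$
The matrix $\bar K_{\rm in}(t_\ell)\succeq\kappa I$ satisfies this recursion without error. Summing a geometric series gives $K_{\ell,\rm in}=\bar K_{\rm in}(t_\ell)+O(\theta m)$. Hence $B_\ell=\gamma\bar K_{\rm in}(t_\ell)^{-1}+O(\theta m/\kappa^2)$.

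Differentiation gives $W'=-(\beta I+\gamma\bar K_{\rm in}^{-1})W$, and all these matrices commute. So $W_\ell=W(t_{\ell+1})W(t_\ell)^{-1}$ has norm at most $e^{-\beta\eta}$. The derivative of $\bar K_{\rm in}^{-1}$ is $O(m/\kappa^2)$, and $\eta\le\theta$. Therefore
$$\Lambda_\ell^{-1}(I-\eta B_\ell)=W_\ell+O(\eta\theta m/\kappa^2).$$
Now (5) yields
$$K_{\ell+1,\rm out}=W_\ell K_{\ell,\rm out}W_\ell+O(\eta\theta m^2/\kappa^2).$$
Again $\bar K_{\rm out}$ satisfies the recursion without error, and a geometric series proves the first claim.

**The unseen input.** We may assume that $m\log N/(\alpha\kappa^2\rho)\le1$. Equations (8) and (11) give $c_{\ell+1}=e^{\beta\eta}c_\ell+O(\eta\theta\|c_\ell\|)$, with additional errors only before layer $\ell_1$. By (9), those errors sum to $O(\theta/\sqrt\kappa)$. Since $\theta\log N\le1$, the discrete Gronwall inequality gives, for $t_\ell\le31\log N$,
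$$\|e^{-\beta t_\ell}c_\ell-c_0\|=O\big(\theta\log N\,\|c_0\|+\theta/\sqrt\kappa\big).$$

The feature $f_\ell(z)$ is the normalization of $e^{-\beta t_\ell}(Z_\ell^jc_\ell+w_\ell+z_\perp)$. We have $\|Z_\ell^j\|\le\sqrt m$, $\|Z^j_\ell c_0\|\ge\sqrt\kappa\|c_0\|$ and $\|c_0\|\ge\rho/(2\sqrt m)$, while (10) controls $w_\ell$. Normalization therefore gives error $O(\theta m\log N/(\kappa\rho))$ in this range.

For $t_\ell\ge30\log N$, Theorem 1 shows that both $f_\ell(z)$ and the proposed formula are within $O(N^{-2})$ of their limits. This extends the estimate to all later layers. ∎

## Appendix C. Random Lifting and Lower Bounds

### C.1 Proof of Theorem 4

**The limiting kernel.** Put $\tilde x=(x,1)/\sqrt2$, so that $\langle\tilde x,\tilde x'\rangle=1-\|x-x'\|^2/4\in[0,1]$. By Cho and Saul (2009),
$$2\,\mathbb E\,\sigma(\langle v,\tilde x\rangle)\sigma(\langle v,\tilde x'\rangle)=\psi_b(\langle\tilde x,\tilde x'\rangle),$$
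where $\psi_0(y)=\frac12+\frac1\pi\arcsin y$, $\psi_1'=\psi_0$ and $\psi_1(1)=1$. The power series of $\arcsin$ shows that $\psi_b(y)=\sum_ia_iy^i$ with $a_i\ge0$ and
$$\sum_{i\ge i_0}a_i\gtrsim i_0^{-b-1/2}\qquad(i_0\ge1).\tag{12}$$
Let $\phi$ be a Hilbert space feature map for this kernel. The inequalities $\psi_1(y)\ge y$ and $\frac2\pi\arccos y\le\sqrt{2-2y}$ give $\|\phi(x)-\phi(x')\|^2\le\|x-x'\|^{b+1}$.

**The smallest eigenvalue.** Let $\Gamma$ be the Gram matrix of the vectors $\tilde x$ in the training set. Its entrywise powers $\Gamma^{\circ i}$ are positive semidefinite. For $i\ge4q^{-2}\log(2m)$, their off-diagonal entries are at most $1/(2m)$, so $\Gamma^{\circ i}\succeq I/2$. By (12), the kernel matrix $\sum_ia_i\Gamma^{\circ i}$ is at least $2\kappa I$.

**The margin.** Let $x\in\mathcal M^j$. The squared distance from $\phi(x)$ to the span of $\phi(X^j)$ is at most $r^{b+1}\le\rho^2$.

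Let $\sum_lc_l\phi(x_l)$ be the projection of $\phi(x)$ onto the span of another class. It has norm at most one, so $\|c\|_1\le\sqrt{m/\kappa}$. With $i_0=\lceil4\Delta^{-2}\log(4\sqrt{m/\kappa})\rceil$, the squared distance to that span is
$$\sum_ia_i\Big\|\tilde x^{\otimes i}-\sum_lc_l\tilde x_l^{\otimes i}\Big\|^2\ge\sum_{i\ge i_0}a_i\big(1-2\|c\|_1e^{-i\Delta^2/4}\big)\ge\frac12\sum_{i\ge i_0}a_i .$$
Since $i_0=O(\Delta^{-2}\omega\log(1/a))$, (12) makes this at least $16\rho^2$ when $a$ is small.

**Finite width.** Put $\nu=\kappa\rho^2/(4m)$, and note that $\log(1/\nu)=O(\omega)$. If $C\gtrsim\nu^{-2}(D\log(1/\nu)+\log(1/\zeta))$, then with probability at least $1-\zeta$,
$$\sup_{y,y'\in\mathbb S^D}\Big|\frac2C\sum_i\sigma(\langle v_i,y\rangle)\sigma(\langle v_i,y'\rangle)-\psi_b(\langle y,y'\rangle)\Big|\le\frac\nu4 .$$
For the step function this is the Vapnik–Chervonenkis inequality, since intersections of two halfspaces have VC dimension $O(D)$. For the ReLU, apply Bernstein's inequality on a net whose mesh is a small multiple of $\nu$. The estimate extends to the sphere because the Gaussian filter matrix has norm $O(\sqrt C)$. See Vershynin (2018) for these tools.

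Averaging over $g\in\mathbb G$ and normalizing shows that inner products under $\Phi$ and $\phi$ differ uniformly by at most $\nu$. Thus $K_0\succeq\kappa I$.

For both feature maps, the squared distance to a class span is the minimum of a quadratic function over $\|c\|_1\le\sqrt{m/\kappa}$. The two minima differ by at most $\nu(1+\sqrt{m/\kappa})^2\le\rho^2$. So for every $x\in\mathcal M^j$, the feature $\Phi(x)$ has margin $(\sqrt{15}-\sqrt2)\rho\ge\rho$ for class $j$.

**Admissibility.** Let $\chi=m/(\kappa\rho^2)\ge m$. Then $\alpha_0\ge C/m\ge A'\chi\omega$ and $\log\chi=O(\omega)$. Since $\alpha/\log(m\alpha)$ increases with $\alpha$, we get $\alpha_0\ge A\chi\log N$ for large $A'$. This implies (2) for both schedules. Theorem 1 and Section 2.4 give the depth bounds, with $N=n/\epsilon^2$.

**Equivariance.** Replacing $x$ by $gx$ permutes the coordinates of $\Phi(x)$ within each channel. This permutation preserves the set of training features of each class. It therefore commutes with $T$ and every $T^j$, and leaves the gates unchanged. By induction this holds at every layer, so the limiting subspaces are invariant. The matrices that commute with these permutations are exactly the multi-channel group convolutions. ∎

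### C.2 Proof of Proposition 5

The matrix in (1) preserves $V$, fixes $V^\perp$ pointwise and has norm at most $2$. This proves part 1.

For part 2, put $\nu=(1+4m_0\bar\alpha)^{-L}/(3n^2)$. There are at least $2^J/(J+1)$ unions of $\lfloor J/2\rfloor$ orbits. For each union, the matrix $\sum_x\Phi(x)\Phi(x)^*$ has entries in $[-m_0,m_0]$. The hypothesis makes the number of unions exceed $(2m_0/\nu+1)^{n^2}$, so two of these matrices agree entrywise to within $\nu$. Removing the common orbits leaves two disjoint nonempty classes of equal size.

For these classes, let $d_\ell=\|Z^1_\ell Z^{1*}_\ell-Z^2_\ell Z_\ell^{2*}\|$, so that $d_0\le n\nu$. The resolvent identity gives $\|T-T^j\|\le\bar\alpha d_\ell$. Whatever the gates do, each feature moves by at most $2\bar\alpha d_\ell$. Hence $d_{\ell+1}\le(1+4m_0\bar\alpha)d_\ell$, and $d_L\le1/(3n)$.

Suppose the outputs were within $\frac12$ of orthogonal subspaces, and let $Q$ project onto the first. Then
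$$\tfrac12\le\tfrac m2\big(\tfrac34-\tfrac14\big)\le\operatorname{tr}Q\big(Z^1_LZ^{1*}_L-Z^2_LZ^{2*}_L\big)\le nd_L\le\tfrac13 ,$$
a contradiction. ∎

## References

- S. Buchanan, D. Gilboa, J. Wright (2021). Deep networks and the multiple manifold problem. *ICLR*.
- K. H. R. Chan, Y. Yu, C. You, H. Qi, J. Wright, Y. Ma (2022). ReduNet: A white-box deep network from the principle of maximizing rate reduction. *JMLR* 23; arXiv:2105.10446.
- Y. Cho, L. Saul (2009). Kernel methods for deep learning. *NeurIPS*.
- S. Dirksen, M. Genzel, L. Jacques, A. Stollenwerk (2022). The separation capacity of random neural networks. *JMLR* 23.
- Z. Huang, Q. Yan, B. Dai, X. Tang (2026). Lightweight adaptive ReduNet via hyperspherical manifold learning. arXiv:2608.20668.
- A. Jacot, F. Gabriel, C. Hongler (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.
- S. Oymak, M. Soltanolkotabi (2020). Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE JSAIT* 1.
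- K. Tsuda (1999). Subspace classifier in the Hilbert space. *Pattern Recognition Letters* 20.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- P. Wang, P. Chen, H. Liu, R. Jiang (2026). A local geometric analysis of maximal coding rate reduction via error bounds. arXiv:2610.05072.
- P. Wang, H. Liu, D. Pai, Y. Yu, Z. Zhu, Q. Qu, Y. Ma (2024). A global geometric analysis of maximal coding rate reduction. *ICML*.
- T. Wang, S. Buchanan, D. Gilboa, J. Wright (2021). Deep networks provably classify data on curves. *NeurIPS*.
- Z. Wu, C. Baek, C. You, Y. Ma (2021). Incremental learning via rate reduction. *CVPR*.
- A. S. Xu, C. Yaras, P. Wang, Q. Qu (2025). Linearly separable features in shallow nonlinear networks: Width scales polynomially with intrinsic data dimension. arXiv:2501.02364.
- Y. Yu, K. H. R. Chan, C. You, C. Song, Y. Ma (2020). Learning diverse and discriminative representations via the principle of maximal coding rate reduction. *NeurIPS*.
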